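# Multi-Period Balancing Markets with Personalized Prices: When Is Bilevel Convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers an aggregator that buys flexibility from prosumers over several time-steps by offering personalized prices between a floor and a cap. For one time-step and quadratic costs, this bilevel problem is known to have a convex equivalent. We determine all prosumer models with this property. A prosumer may have any convex cost, provided that its flexibility set is bounded and contains zero and its response is unique. No smoothness is assumed. We first prove that the problem is convex for all price bounds if and only if the prosumer splits into independent blocks of three kinds: one-dimensional devices with a convex payment, logit models on a tree, and bivariate logit models with a convex payment. For nonnegative flexibility, the last condition holds exactly when the odds ratio is at least 5/32. Next, we prove that every other model leads to an NP-hard problem, whose mixed-integer convex formulations need at least one integer variable per prosumer. Finally, we show that a full-dimensional quadratic model is convex only if its time-steps are uncoupled, and that the multinomial logit model is the only convex model of choice among two or more time-steps.

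## 1. Introduction

Households with batteries, heat pumps and electric vehicles can help to balance a power system. An aggregator obtains this flexibility by announcing prices, and each prosumer responds in its own interest. The choice of the prices is thus a bilevel optimization problem. A real-time market needs a new solution every few minutes, so it matters a great deal whether the problem can be written as a convex one.

Such problems are usually handled by mixed-integer programming [3] or by successive convex approximation [4], and particular tariff models are NP-hard [5]. Shomalzadeh, Scherpen and Camlibel [1] found that personalized prices can remove the difficulty. For one time-step, one active device per prosumer, quadratic discomfort and given price bounds, they obtained an equivalent convex quadratic program. They expected most of their results to carry over to more realistic models. In [2], they treated a load-shifting model with several time-steps, under sign conditions on the data and with nonnegative, uncapped prices.

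The same phenomenon appears in revenue management. Under multinomial logit demand, revenue is concave in the market shares [6, 7], and price bounds become linear constraints on the shares [8]; see [9] for conic formulations. Concavity extends to certain nested logit models [10], but with price bounds these models are treated by approximation [11] or by branch-and-bound [12].

Each of these works starts from a given model. To the best of our knowledge, none determines which models admit a convex reformulation. The closest result in spirit is due to Figalli, Kim and McCann [13], who characterize convexity of the principal's strategy set in multidimensional screening, a different problem.

*Contributions:* We give the complete list of prosumer models, with bounded flexibility and unique responses, for which the passage from bilevel to convex is possible under arbitrary price bounds. The list contains the model of [1], a tree version of the multinomial logit model, and one exceptional two-dimensional family. The main work is to prove that there are no others. In particular, the logit form is derived from convexity alone. We then show that every model outside the list is NP-hard, even when all prosumers are scaled copies of each other.

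Section 2 describes the market and the three families. Section 3 establishes the classification, and Section 4 the hardness of all other models. Section 5 applies the results to two standard classes of prosumers, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Problem formulation

### 2.1. The prosumers/aggregator model

There are $T$ time-steps. A prosumer that is offered prices $x\in\mathbb R^T$ chooses its flexibility $y\in\mathbb R^T$ by solving

$$V(x)=\max_y\ \{x^\top y-c(y)\}.\tag{1}$$

The cost $c$ equals $+\infty$ on infeasible schedules. The *flexibility set* $K$ is the closure of the domain of $c$. The following assumption holds throughout.

**Assumption 1.** The function $c$ is proper, closed and convex. The set $K$ is bounded and contains $0$. For every $x$, problem (1) has a unique solution $r(x)$.

By standard convex analysis [14, Sections 23–25], $V$ is convex and continuously differentiable, $r=\nabla V$, and $K$ is the closure of the range of $r$. Moreover, $r_j$ is nondecreasing in $x_j$. As $x_j\to-\infty$ and $x_j\to+\infty$, it tends to the minimum and the maximum of $y_j$ on $K$, respectively.

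Prices must lie in a *box* $X=\prod_j[\underline\rho_j,\bar\rho_j]$, where $\underline\rho_j\le\bar\rho_j$ are real numbers. The aggregator faces a mismatch $f\in\mathbb R^T$. It settles what remains with the system operator at prices $p\in\mathbb R^T$, $p>0$. With $n$ prosumers whose responses are $r^1,\dots,r^n$, it solves

$$\begin{aligned}\min_{x,y}\quad&\sum_{i=1}^n (x^i)^\top y^i+p^\top\Big(f-\sum_{i=1}^n y^i\Big)\\ \text{subject to}\quad& x^i\in X,\quad y^i=r^i(x^i)\quad\forall i,\qquad \sum_{i=1}^n y^i\le f.\end{aligned}\tag{2}$$

For $T=1$ and $c(y)=\frac12ay^2+by$ on $[0,m]$, this is the problem solved in [1].

### 2.2. Convex reformulation and three families of prosumers

The least payment that induces a schedule $y$ is

$$\pi_X(y)=\inf\{x^\top y: x\in X,\ r(x)=y\},\tag{3}$$

with $\inf\emptyset=+\infty$. Problem (2) is equivalent to

$$\min_y\ \sum_i\pi^i_X(y^i)+p^\top\Big(f-\sum_i y^i\Big)\quad\text{subject to}\quad\sum_i y^i\le f.\tag{4}$$

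We call a prosumer *convexifiable* if $\pi_X$ is convex for every box $X$. Problem (4) is convex for any portfolio of such prosumers. Theorem 10 will show that other choices of variables do not enlarge this class. We write $\pi$ for (3) with unrestricted prices, and call a prosumer *regular* if $\pi$ is convex.

A prosumer is a *direct sum of blocks* if the time-steps can be partitioned into sets $I$ such that $V(x)=\sum_I V_I(x_I)$. Then $K$ is the product of the flexibility sets $K_I$, and each block satisfies Assumption 1. A *logit block* has the form

$$V_I(x)=\tau\log\sum_v w_v\exp(x^\top z^v/\tau),\tag{5}$$

with $\tau>0$, finitely many *options* $z^v\in\mathbb R^I$, and weights $w_v\ge0$ that are not all zero. Its response is the mean of the options under logit choice probabilities. Its flexibility set is the convex hull of the options of positive weight. Three kinds of blocks will occur.

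* **Scalar block.** $V_I(x)=\varphi(m^\top x)$ for some $m\in\mathbb R^I$. The prosumer delivers a multiple of one fixed profile $m$.
* **Tree block.** A logit block whose options are indexed by the nodes of a tree with edge set $I$. The options at the two ends of edge $j$ differ in coordinate $j$ and in no other.
* **Pair block.** A logit block with four options $z+\alpha m+\beta m'$, $\alpha,\beta\in\{0,1\}$, and positive weights $w_{\alpha\beta}$. Here $m$ and $m'$ are nonzero and have disjoint supports. Its *odds ratio* is $\omega=w_{00}w_{11}/(w_{10}w_{01})$.

For instance, a star describes units that each switch off during at most one time-step. A path describes units that each decide how long to stay off. A pair block is the two-item case of the multivariate logit model [15].

## 3. On the convexity of the bilevel market problem with personalized prices

We first show that the three families lead to convex problems. We then identify an obstruction to convexity and determine all models that avoid it.

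### 3.1. From the three families to convex problems

**Lemma 1.** *Tree blocks, regular scalar blocks and regular pair blocks are convexifiable.*

*Proof.* See Appendix A. ∎

For a star, this is the known market-share reformulation [6–8]. Regularity of a scalar block is a condition on a function of one variable. For a pair block with nonnegative flexibility, zero is one of the options, and regularity can be decided explicitly.

**Lemma 2.** *A pair block with $z=0$ is regular if and only if $\omega\ge 5/32$.*

*Proof.* See Appendix A. ∎

### 3.2. An obstruction to convexity

For $\lambda\in\mathbb R^T$, let

$$\psi_\lambda(x)=(x-\lambda)^\top r(x).$$

This is the aggregator's net cost when it values flexibility at $\lambda$. We call $(X,\lambda)$ a *fork* if $\psi_\lambda$ has exactly two minimizers $x',x''$ on the box $X$, and $r(x')\ne r(x'')$.

**Example 3.** Consider a battery with $K=\{y\in\mathbb R^2: y\ge0,\ y_1+y_2\le2\}$ and $c(y)=\frac12\|y\|^2$. On $X=[0,3]\times\{1\}$, the response is $(x_1,1)$ for $x_1\le1$ and $\frac12(x_1+1,\,3-x_1)$ for $x_1\ge1$. For $\lambda=(-1,-7)$, the function $\psi_\lambda$ equals $8+x_1+x_1^2$ on the first piece and $8+\frac12(x_1-3)^2$ on the second. Its minimizers are $x_1=0$ and $x_1=3$, so $(X,\lambda)$ is a fork.

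This fork arises because the response bends as one price varies. We call the response *straight* if, for every $j$, $r$ is an affine function of $r_j$ on each line parallel to the coordinate vector $e_j$.

**Lemma 4.** *Suppose there is no fork. Let $x^-,x^0,x^+$ lie on a line parallel to $e_j$, with $r_j(x^-)<r_j(x^+)$ and $r_j(x^0)=\theta r_j(x^-)+(1-\theta)r_j(x^+)$ for some $\theta\in(0,1)$. Then*

$$\psi_\lambda(x^0)\le\theta\psi_\lambda(x^-)+(1-\theta)\psi_\lambda(x^+)\quad\text{for all }\lambda.\tag{6}$$

*Moreover, the response is straight.*

**Lemma 5.** *Suppose there is no fork. Consider a plane parallel to $e_j$ and $e_k$ on which $r$ is smooth and $(r_j,r_k)$ is a diffeomorphism onto an open rectangle. On this plane, every $\psi_\lambda$ is a convex function of $(r_j,r_k)$, and $r$ is an affine function of $(r_j,r_k)$.*

*Proofs.* See Appendix A. ∎

### 3.3. From straight responses to logit models

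In economic terms, straightness says that diversion ratios do not depend on the price being changed. Linear and logit demand are known to have this property [16]. We need a converse.

We first normalize the model. A time-step in which $K$ has zero width has $r_j\equiv0$. It is a scalar block with $m=0$, and we set it aside. For the other time-steps, let $[\underline y_j,\underline y_j+\delta_j]$ be the projection of $K$ on axis $j$, and write

$$V(x)=\underline y^\top x+\tilde V(\delta_1x_1,\dots,\delta_Tx_T).$$

In Lemmas 6–9 and their proofs, $V$ and $r$ stand for $\tilde V$ and its gradient. Thus $r_j$ rises from $0$ to $1$ as $x_j$ runs through $\mathbb R$. This change preserves straightness, the affine dependence in Lemma 5, and the tree and pair structures. Forks and scalar blocks still refer to the original coordinates.

**Lemma 6.** *Suppose the response is straight. For each $j$, let $\Phi_j(s)=V(se_j)$. There are $C^1$ functions $A_j,g_j$ of the other prices $x_{-j}$, with $g_j(0)=0$, such that*

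$$V(x)=A_j(x_{-j})+\Phi_j\big(x_j+g_j(x_{-j})\big).\tag{7}$$

*Proof.* See Appendix A. ∎

For two prices, (7) describes the graph of $V$ as a translation surface in two ways. Analytic surfaces of this kind were studied by Lie; see [17]. We do not use that theory, since smoothness is not available in advance. Put $F_j=\Phi_j'$, and call $F_j$ *logistic with rate* $\kappa>0$ if $F_j'=\kappa F_j(1-F_j)$. The next lemma is the central step.

**Lemma 7.** *Suppose the response is straight, and let $j\ne k$. Then at least one of the following holds.*

*I) $r_k$ does not depend on $x_j$.*

*II) $r_k\equiv r_j$ or $r_k\equiv1-r_j$.*

*III) $F_j$ and $F_k$ are logistic with the same rate.*

*Proof.* See Appendix A. ∎

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 8.** *A prosumer with a straight response is a direct sum of scalar blocks and blocks of the form $\kappa^{-1}\log P(\zeta)$. Here $\kappa>0$, $\zeta_j=e^{\kappa x_j}$, and $P$ is an irreducible multi-affine polynomial with nonnegative coefficients.*

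**Lemma 9.** *If there is no fork, each block $\kappa^{-1}\log P(\zeta)$ in Lemma 8 is a tree block or a pair block.*

*Proofs.* See Appendix A. ∎

### 3.4. The classification

We return to the original coordinates and state the main result.

**Theorem 10.** *For a prosumer satisfying Assumption 1, the following statements are equivalent.*

*I) The prosumer is convexifiable.*

*II) For every box $X$ and every $p>0$, the optimal cost of (2) with this prosumer alone is a convex function of $f$, where infeasibility counts as $+\infty$.*

*III) There is no fork.*

*IV) The prosumer is a direct sum of tree blocks, regular scalar blocks and regular pair blocks.*

*Proof.* I ⇒ II. Problem (4) is jointly convex in $(y,f)$.

II ⇒ III. Let $(X,\lambda)$ be a fork with minimum $\psi^*$ and responses $y'\neq y''$. Choose $p>0$ with $p>\lambda$. For $n=1$, the cost in (2) is

$$\psi_\lambda(x)+\lambda^\top f+(p-\lambda)^\top\big(f-r(x)\big).$$

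At feasible points this is at least $\psi^*+\lambda^\top f$. Equality is attainable exactly when $f\in\{y',y''\}$. The feasible set is compact, so the optimal cost strictly exceeds this affine bound at $f=(y'+y'')/2$. Hence II fails.

III ⇒ IV. By Lemmas 4, 8 and 9, the prosumer is a direct sum of scalar, tree and pair blocks. It remains to check regularity.

For a scalar block with $m_j\ne0$, the quantity $m^\top x$ takes every real value on a line parallel to $e_j$. The infimum defining $\pi$ is attained (see the proof of Lemma 1). Apply (6) with $\lambda=0$ at three points that attain it. This shows that $\pi$ is convex.

For a pair block, the payment is determined by the response (see the same proof). Choose $j$ and $k$ with $m_j\ne0$ and $m'_k\ne0$. Lemma 5 with $\lambda=0$ shows that $\pi$ is convex.

IV ⇒ I. The function $\pi_X$ is the sum of the corresponding functions of the blocks. These are convex by Lemma 1. ∎

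**Remark 11.** Any program that is jointly convex in its variables and $f$ has a value that is convex in $f$. Outside the list in IV, statement II therefore rules out such a reformulation in any variables.

Also, nothing changes if I is required only for boxes with nonempty interior. Indeed, by compactness and continuity of $r$, $\pi_X$ is the pointwise supremum of $\pi_{X'}$ over the boxes $X'$ that contain $X$ in their interior.

## 4. Convex vs. NP-hard

A nonconvex problem might still be easy to solve. We now show that this does not happen here. A *copy of size* $s>0$ of a prosumer has cost $s\,c(y/s)$, and hence response $s\,r(x)$. A *mixed-integer convex formulation* of a set describes it as the projection of those points of a convex set at which certain variables are integers.

**Theorem 12.** *Fix a prosumer that satisfies Assumption 1 and is not of the form in Theorem 10.IV. There are a box $X$, vectors $p>0$ and $\bar y$, and a number $\gamma$, depending only on this prosumer, such that the following hold.*

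*I) Given positive integers $s_1,\dots,s_n$ with sum $S$, consider (2) with copies of these sizes and $f=S\bar y$. It is NP-complete to decide whether it has a feasible point of cost at most $S\gamma$.*

*II) Every mixed-integer convex formulation of the set*

$$E_n=\{(y^i,t_i)_{i=1}^n:\ t_i\ge\pi_X(y^i)\ \ \forall i\}$$

*of attainable schedules and payments has at least $n$ integer variables.*

*Proof.* By Theorem 10 there is a fork $(X,\lambda)$, with minimizers $x',x''$, responses $y',y''$ and minimum $\psi^*$. Choose $p>0$ with $p>\lambda$. Put $\bar y=(y'+y'')/2$ and $\gamma=\psi^*+\lambda^\top\bar y$.

I) The cost of a feasible point equals

$$S\gamma+\sum_i s_i\big(\psi_\lambda(x^i)-\psi^*\big)+(p-\lambda)^\top\Big(f-\sum_i y^i\Big).$$

The last two terms are nonnegative. They both vanish if and only if every $x^i$ lies in $\{x',x''\}$ and $\sum_i y^i=S\bar y$. Since $y'\ne y''$, this means that the sizes of the prosumers offered $x'$ add up to $S/2$. The decision problem therefore has the same yes-instances as PARTITION, which is NP-complete [18].

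II) We use the parity argument of Lubin, Vielma and Zadik [19]. Offering $x'$ or $x''$ to each prosumer gives $2^n$ points of $E_n$, all satisfying $t_i=\psi^*+\lambda^\top y^i$. With fewer than $n$ integer variables, two of these points have lifts whose integer variables agree modulo $2$. Their midpoint then belongs to $E_n$. For some $i$, it has $y^i=\bar y$ and $t_i=\psi^*+\lambda^\top\bar y$. Thus some minimizer of $\psi_\lambda$ on $X$ has response $\bar y$, a contradiction. ∎

**Remark 13.** The input in I consists of the sizes alone, so no computability assumption on $c$ is needed. The forks constructed in Lemmas 4 and 5 are segments or rectangles. Hardness therefore holds with at most two free prices per prosumer. It is NP-hardness in the ordinary sense and concerns exact solutions. It does not exclude good approximations, or convexity for particular bounds and data as in [2].

## 5. Case studies

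### 5.1. Devices with bounded marginal cost

**Proposition 14.** *Suppose $c$ is Lipschitz on its domain. Then the prosumer is convexifiable if and only if it is a direct sum of regular scalar blocks. In particular, let $K$ have nonempty interior and let $c(y)=\frac12y^\top Qy+b^\top y$ on $K$, with $Q$ positive definite. Then the prosumer is convexifiable if and only if $K$ is a box and $Q$ is diagonal.*

*Proof.* The domain of $c$ is closed, and $c$ has a subgradient at each of its points. Hence every point of $K$ is a response. The responses of a logit block lie in the relative interior of the compact set $K_I$. Any logit block therefore has $K_I=\{0\}$ and is a trivial scalar block. Theorem 10 gives the first claim.

If $K$ has nonempty interior, each scalar block consists of one time-step. Then $V$ and its conjugate $c$ are separable, so $K$ is a box and $Q$ is diagonal. Conversely, each time-step then has the convex payment $Q_{jj}y_j^2+b_jy_j$, as in [1]. ∎

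Thus, among full-dimensional quadratic models, the theorem of [1] extends only to independent time-steps. Any nonredundant state-of-charge, ramping or thermal constraint that links time-steps puts the model under Theorem 12.

The same holds for quadratic load shifting with $K=\{\underline y\le y\le\bar y:\sum_jy_j=0\}$, where $\underline y<0<\bar y$ and $T\ge3$. This set is neither a segment nor a product over disjoint sets of time-steps. The convexity result of [2] therefore cannot be extended to arbitrary price bounds.

### 5.2. Discrete-choice prosumers

**Proposition 15.** *Let $T\ge2$ and $K=\operatorname{conv}\{0,e_1,\dots,e_T\}$. The prosumer is convexifiable if and only if*

$$V(x)=\tau\log\Big(w_0+\sum_j w_je^{x_j/\tau}\Big)$$

*for some positive $\tau,w_0,\dots,w_T$.*

*Proof.* The simplex $K$ is not a product over disjoint sets of time-steps, and it is neither a segment nor a parallelogram. A convexifiable prosumer is therefore a single tree block. The options of a tree block are vertices of a box. Hence the options of positive weight are exactly the vertices of $K$, which gives the formula. Conversely, the formula defines a tree block on a star. ∎

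The proposition covers every additive random utility model

$$V(x)=\mathbb E\max(\varepsilon_0,\,x_1+\varepsilon_1,\dots,x_T+\varepsilon_T)$$

whose noise is integrable and has a joint density. Probit, nested logit and mixed logit models with a common price coefficient thus fall under Theorem 12, unless they reduce to multinomial logit.

## 6. Conclusions

We have determined when personalized prices turn the bilevel balancing problem into a convex one for all price bounds. This happens exactly for direct sums of tree logit models, regular one-dimensional devices and regular bivariate logit models. Every other model is NP-hard and needs a number of integer variables that grows with the portfolio. A market designer who wants exact convexity with coupled time-steps must therefore use one of these models or restrict the admissible price bounds and data.

Boundedness is essential, since unconstrained linear demand is convexifiable and is not on the list. Unbounded flexibility, non-unique responses, and responses that do not arise from (1) are not covered here.

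## References

[1] K. Shomalzadeh, J. M. A. Scherpen, M. K. Camlibel, A real-time balancing market optimization with personalized prices: From bilevel to convex, arXiv:2004.08612.

[2] K. Shomalzadeh, J. M. A. Scherpen, M. K. Camlibel, Bilevel aggregator-prosumers' optimization problem in real-time: A convex optimization approach, arXiv:2108.06251.

[3] M. Zugno, J. M. Morales, P. Pinson, H. Madsen, A bilevel model for electricity retailers' participation in a demand response market environment, Energy Econ. 36 (2013).

[4] R. Rahimi Baghbadorani, A. Nikseresht, J. Cho, Y. Ghiassi-Farrokhfal, Dynamic congestion pricing in distribution networks via a convex-analytic bilevel reformulation, arXiv:2607.03359.

[5] A. Kovács, On the computational complexity of tariff optimization for demand response management, IEEE Trans. Power Syst. 33 (2018).

[6] J.-S. Song, Z. Xue, Demand management and inventory control for substitutable products, working paper, 2007.

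[7] L. Dong, P. Kouvelis, Z. Tian, Dynamic pricing and inventory control of substitute products, Manuf. Serv. Oper. Manag. 11 (2009).

[8] P. W. Keller, R. Levi, G. Perakis, Efficient formulations for pricing under attraction demand models, Math. Program. 145 (2014).

[9] H. Shao, A. J. Kleywegt, Tractable profit maximization over multiple attributes under discrete choice models, arXiv:2007.09193.

[10] H. Li, W. T. Huh, Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications, Manuf. Serv. Oper. Manag. 13 (2011).

[11] W. Z. Rayfield, P. Rusmevichientong, H. Topaloglu, Approximation methods for pricing problems under the nested logit model with price bounds, INFORMS J. Comput. 27 (2015).

[12] H. G. Pham, T. Mai, Constrained nested-logit pricing: An exact reformulation and global optimization method, arXiv:2611.09023.

[13] A. Figalli, Y.-H. Kim, R. J. McCann, When is multidimensional screening a convex program?, J. Econ. Theory 146 (2011).

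[14] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[15] G. J. Russell, A. Petersen, Analysis of cross category dependence in market basket selection, J. Retailing 76 (2000).

[16] C. Conlon, J. H. Mortimer, Empirical properties of diversion ratios, RAND J. Econ. 52 (2021).

[17] J. B. Little, Translation manifolds and the converse of Abel's theorem, Compositio Math. 49 (1983).

[18] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[19] M. Lubin, J. P. Vielma, I. Zadik, Mixed-integer convex representability, Math. Oper. Res. 47 (2022).

[20] J. Edmonds, R. Giles, A min-max relation for submodular functions on graphs, Ann. Discrete Math. 1 (1977).

## Appendix A. Proofs of lemmas

### Proof of Lemma 1

*Scalar blocks.* The case $m=0$ is trivial. Otherwise put $\sigma=m^\top x$. The response is $\varphi'(\sigma)m$ and the payment is $\sigma\varphi'(\sigma)$. The function $\varphi'$ is continuous and nondecreasing, and the closure of its range contains $0$. Thus $\{\sigma:\varphi'(\sigma)=\eta\}$ is bounded below for $\eta>0$ and bounded above for $\eta<0$. The infimum defining $\pi$ is therefore attained at every response.

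As $x$ ranges over a box, $\sigma$ ranges over an interval, so $r(X)$ is a point or a segment. In the first case there is nothing to prove. In the second, monotonicity gives $\pi_X=\pi$ in the relative interior of the segment, while $\pi_X\ge\pi$ at its ends. Raising a convex function at the ends of a segment preserves convexity.

*Tree blocks.* Put $u_v=\exp\big((x^\top z^v-V_I(x))/\tau\big)$. Then

$$\sum_vw_vu_v=1,\qquad r(x)=\sum_vw_vu_vz^v.$$

Let edge $j$ join $v$ and $v'$, with $z^{v'}-z^v=\delta_je_j$ and $\delta_j>0$. Then $u_{v'}/u_v=e^{\delta_jx_j/\tau}$. Since the graph is a tree, $x\mapsto u$ is a bijection onto the positive vectors with $\sum_v w_vu_v=1$. The price bounds become the linear inequalities

$$e^{\delta_j\underline\rho_j/\tau}u_v\le u_{v'}\le e^{\delta_j\bar\rho_j/\tau}u_v.$$

Since $0\in K_I$, we can write $0=\sum_v\theta_vz^v$ with a probability vector $\theta$. The numbers $w_vu_v-\theta_v$ sum to zero, so

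$$x^\top r(x)=\sum_v(w_vu_v-\theta_v)\,x^\top z^v=\tau\sum_v\big(w_vu_v\log u_v-\theta_v\log u_v\big).$$

This is convex in $u$. The response is linear in $u$, so $\pi_X$ is convex.

*Pair blocks.* Put $\sigma=(m^\top x,\,m'^\top x)/\tau$ and $W(\sigma)=\log\sum_{\alpha,\beta} w_{\alpha\beta}e^{\alpha\sigma_1+\beta\sigma_2}$. The response is $z+\eta_1m+\eta_2m'$, where $\eta=\nabla W(\sigma)$. The Hessian of $W$ is positive definite, and $\nabla W$ is a diffeomorphism of $\mathbb R^2$ onto $(0,1)^2$ [14, Theorem 26.5].

The supports of $m$ and $m'$ are disjoint, so a box of prices corresponds to a rectangle of values of $\sigma$. Conditioning on $\beta$ gives

$$\eta_1=(1-\eta_2)L_0(\sigma_1)+\eta_2L_1(\sigma_1),\qquad L_\beta(s)=\frac{w_{1\beta}e^s}{w_{0\beta}+w_{1\beta}e^s}.$$

Both $L_\beta$ are strictly increasing. Hence a bound on $\sigma_1$ is equivalent to a linear inequality in $\eta$, and likewise for $\sigma_2$. So $r(X)$ is convex.

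Finally, $0\in K_I$ implies $z\in\operatorname{span}(m,m')$. The payment is therefore a function of $\sigma$, and hence of the response. Thus $\pi_X$ is the restriction of the convex function $\pi$ to $r(X)$. ∎

### Proof of Lemma 2

In the notation above, the payment is $\tau\sigma^\top\eta$. Let $q_0,q_1,q_2,q_3$ be the probabilities of the options $0,m,m',m+m'$. Then $\eta_i=q_i+q_3$ for $i=1,2$, and $q_0q_3=\omega q_1q_2$. For $H=\nabla^2W$, we have

$$H_{ii}=\eta_i(1-\eta_i),\qquad H_{12}=q_3-\eta_1\eta_2=(\omega-1)q_1q_2,$$

$$\det H=q_0q_3(q_1+q_2)+q_1q_2(q_0+q_3),\qquad \ell:=H^{-1}\eta=\frac{(q_1\eta_2,\ q_2\eta_1)}{\det H}.$$

The gradient of $\sigma^\top\eta$ with respect to $\eta$ is $\sigma+\ell$. Its Hessian is $H^{-1}MH^{-1}$, where

$$M=2H-\ell_1\partial_{\sigma_1}H-\ell_2\partial_{\sigma_2}H.$$

The third derivatives of $W$ are $W_{iik}=(1-2\eta_i)H_{ik}$. Hence $M_{ii}=2H_{ii}-(1-2\eta_i)\eta_i=\eta_i$ and

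$$M_{12}=H_{12}\big[2-(1-2\eta_1)\ell_1-(1-2\eta_2)\ell_2\big].$$

Using $q_0+q_1+q_2+q_3=1$, we find

$$\begin{aligned}(1-2\eta_1)q_1\eta_2+(1-2\eta_2)q_2\eta_1&=(q_0-q_3)\big(2q_1q_2+q_3(q_1+q_2)\big)-q_3(q_1-q_2)^2\\&=2\det H-q_3(q_1+q_2).\end{aligned}$$

Thus $M_{12}=H_{12}\,q_3(q_1+q_2)/\det H$.

Put $a=q_1/q_3$ and $b=q_2/q_3$. The pair $(a,b)$ ranges over $(0,\infty)^2$, and $q_0/q_3=\omega ab$. Then $M$ is positive semidefinite if and only if

$$|\omega-1|(a+b)\le\big(1+\omega(a+b)+\omega ab\big)\sqrt{1+a+b+ab}.$$

For fixed $a+b=t^2-1$, the right-hand side increases with $ab$, which can be arbitrarily small. Regularity is therefore equivalent to

$$|\omega-1|(t^2-1)\le t\big(1+\omega(t^2-1)\big)\quad\text{for all }t>1.$$

This holds if $\omega\ge1$. For $\omega<1$, it reads

$$\omega\ge\frac{t^2-t-1}{(t^2-1)(t+1)}=\frac5{32}-\frac{(t-3)^2(5t+3)}{32(t^2-1)(t+1)}.$$

The maximum of the right-hand side is $5/32$, attained at $t=3$. ∎

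### Proof of Lemma 4

We first note that $r_j$ determines $r$ on the line. Suppose $r_j(x)=r_j(x')$. By monotonicity, $r_j$ is constant between these points, so

$$V(x')=V(x)+(x'-x)^\top r(x)=x'^\top r(x)-c(r(x)).$$

Uniqueness of the response gives $r(x')=r(x)$.

Suppose (6) fails for some $\lambda$. Changing $\lambda_j$ does not affect (6), so we may assume

$$\psi_\lambda(x^-)=\psi_\lambda(x^+)=\gamma<\psi_\lambda(x^0).$$

The point $x^0$ lies between $x^-$ and $x^+$. Let $x'$ and $x''$ be the nearest points on its two sides at which $\psi_\lambda=\gamma$. The segment $[x',x'']$ is a box, and its ends are the only minimizers of $\psi_\lambda$ on it. If $r(x')=r(x'')$, then $r$ is constant on the segment and $\psi_\lambda$ is affine there, which is impossible. We have found a fork, so (6) must hold.

Both sides of (6) are affine in $\lambda$, and $\lambda$ is arbitrary. Hence $r(x^0)=\theta r(x^-)+(1-\theta)r(x^+)$, and the response is straight. ∎

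### Proof of Lemma 5

Suppose the Hessian of $\psi_\lambda$ with respect to $(r_j,r_k)$ is not positive semidefinite at a point $x^0$ of the plane. Changing $\lambda_j$ and $\lambda_k$ adds a linear function of $(r_j,r_k)$, so we may assume that $x^0$ is a critical point on the plane. The Hessian $H$ with respect to $(x_j,x_k)$ is then congruent to the former one. Its least eigenvalue $-\mu$ is therefore negative.

Let $v$ be a corresponding unit eigenvector. If the eigenvalue is double, take $v=e_j$. On

$$R=\{h_je_j+h_ke_k:\ |h_j|\le|v_j|,\ |h_k|\le|v_k|\},$$

we have $h^\top Hh\ge-\mu\|h\|^2\ge-\mu$. The value $-\mu$ is attained only at $h=\pm v$.

For small $\varepsilon>0$, put

$$\Delta=r(x^0+\varepsilon v)-r(x^0-\varepsilon v),\qquad D=\psi_\lambda(x^0+\varepsilon v)-\psi_\lambda(x^0-\varepsilon v).$$

The norm $\|\Delta\|$ has exact order $\varepsilon$, and $D=O(\varepsilon^3)$. Set $\lambda_\varepsilon=\lambda+D\Delta/\|\Delta\|^2=\lambda+O(\varepsilon^2)$. Then $\psi_{\lambda_\varepsilon}$ takes equal values at $x^0\pm\varepsilon v$. As $\varepsilon\to0$, the functions

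$$h\mapsto\varepsilon^{-2}\big(\psi_{\lambda_\varepsilon}(x^0+\varepsilon h)-\psi_{\lambda_\varepsilon}(x^0)\big)$$

converge to $\frac12h^\top Hh$ uniformly on $R$, together with their gradients.

For small $\varepsilon$, all their minimizers on $R$ thus lie near $\pm v$. Near $v$, the gradient is close to $-\mu v$. For each $i$ with $v_i\ne0$, the function there strictly decreases as $h_i$ moves toward $v_i$. So the only possible minimizer near $v$ is $v$ itself, and likewise for $-v$. The two values are equal and $\Delta\ne0$. Hence $(x^0+\varepsilon R,\lambda_\varepsilon)$ is a fork, a contradiction.

Consequently, $\psi_0-tr_l$ is convex in $(r_j,r_k)$ for every $l$ and every real $t$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $r_l$ is affine. ∎

### Proof of Lemma 6

Write $x=(s,\xi)$, with $s=x_j$. By straightness,

$$\nabla_\xi V(s,\xi)=a(\xi)+r_j(s,\xi)\,b(\xi)$$

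for some vector-valued functions $a$ and $b$. For $0<\eta<1$, define

$$U(\eta,\xi)=\min_s\{V(s,\xi)-\eta s\}.$$

The minimum is attained at any $s$ with $r_j(s,\xi)=\eta$. The function $U(\eta,\cdot)$ is finite and convex. If $\gamma$ is a subgradient of it at $\xi$, then $(\eta,\gamma)$ is a subgradient of $V$ at such a point $(s,\xi)$. Hence $\gamma=a(\xi)+\eta b(\xi)$. It follows that $U(\eta,\cdot)$ is $C^1$, with gradient $a+\eta b$.

Integrating from $0$ to $\xi$ shows that $U(\eta,\xi)-U(\eta,0)$ is affine in $\eta$. Write it as $A_j(\xi)+\eta g_j(\xi)$. Then $g_j(0)=0$, and taking two values of $\eta$ shows that $A_j$ and $g_j$ are $C^1$. Biconjugation in $s$ gives

$$V(s,\xi)=\sup_{0<\eta<1}\{\eta s+U(\eta,\xi)\}=A_j(\xi)+V\big(s+g_j(\xi),0\big).\qquad∎$$

### Proof of Lemma 7

Fix all prices except $s=x_j$ and $t=x_k$. Write $F=F_j$ and $G=F_k$. Let $g(t)$ and $h(s)$ be the restrictions of $g_j$ and $g_k$, and put

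$$u=s+g(t),\qquad v=t+h(s).$$

Differentiating (7) for $j$ and for $k$ gives $r_j=F(u)$, $r_k=G(v)$, and

$$G(v)=a(t)+g'(t)F(u),\qquad F(u)=b(s)+h'(s)G(v)\tag{A.1}$$

for some scalar functions $a$ and $b$. Both $F$ and $G$ are continuous and nondecreasing. We extend them to $\pm\infty$ by their limits $0$ and $1$.

*Step 1: the degenerate cases.* Let $s\to\pm\infty$ along sequences on which $h(s)$ has limits $h_\pm\in[-\infty,\infty]$. The first identity in (A.1) gives

$$a(t)=G(t+h_-),\qquad a(t)+g'(t)=G(t+h_+).\tag{A.2}$$

In the same way,

$$b(s)=F(s+g_-),\qquad b(s)+h'(s)=F(s+g_+).\tag{A.3}$$

In particular, $|g'|\le1$ and $|h'|\le1$. Also, $g'=1$ forces $a=0$, and $g'=-1$ forces $a=1$.

Suppose the continuous function $\partial_kg_j$ takes only the values $0,\pm1$ on $\mathbb R^{T-1}$. Then it is constant, and (A.1) gives I or II.

Otherwise, we can choose the fixed prices and $t_0$ such that $0<|g'(t_0)|<1$. There is then an $s_0$ with $0<|h'(s_0)|<1$. If not, $h'$ would be identically $0$, $1$ or $-1$. In the first case, $V$ is separable on the plane, so $g'\equiv0$. In the other two, $r_j=r_k$ or $r_j=1-r_k$ on the plane, so $g'\equiv\pm1$. Each case contradicts the choice of $t_0$. We now prove III.

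*Step 2: smoothness.* Suppose $F,G\in C^\nu$ for some $\nu\ge0$. By (A.2) and (A.3), $g',h'\in C^\nu$.

Take any $u_0\in\mathbb R$ and consider the point $(u_0-g(t_0),\,t_0)$. Near it, $g'\ne0$, and the map $(s,t)\mapsto(u,v)$ has Jacobian $1-g'(t)h'(s)>0$. The map therefore has a $C^{\nu+1}$ inverse $\big(s(u,v),t(u,v)\big)$ on a small open rectangle $J\times J'$ with $u_0\in J$.

Since $G$ is monotone, it is differentiable at some $v_1\in J'$. For $u\in J$, hold $s=s(u,v_1)$ fixed in the second identity of (A.1). Its right-hand side is differentiable in $t$ at $t(u,v_1)$. As $g'\ne0$, it follows that $F$ is differentiable at $u$, with

$$F'(u)=G'(v_1)\,\frac{h'(s(u,v_1))}{g'(t(u,v_1))}.$$

This expression is $C^\nu$ in $u$. Since $u_0$ was arbitrary, $F\in C^{\nu+1}$. The same argument with $s_0$ gives $G\in C^{\nu+1}$. By induction, $F,G,g,h$ are smooth, and everywhere

$$g'(t)F'(u)=h'(s)G'(v).\tag{A.4}$$

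*Step 3: the logistic equation.* Suppose $F'(u_0)>0$. Near the point considered in Step 2, all four factors in (A.4) are nonzero. Take logarithms of absolute values and apply $\partial_s\partial_t$. This gives

$$g'(t)\,(\log F')''(u)=h'(s)\,(\log G')''(v).$$

Dividing by (A.4), we obtain

$$\frac{(\log F')''(u)}{F'(u)}=\frac{(\log G')''(v)}{G'(v)}.\tag{A.5}$$

Since $u$ and $v$ are independent local coordinates, both sides are locally constant.

The open set $\{F'>0\}$ is nonempty. On any one of its components, the left-hand side of (A.5) is a constant $-2\kappa$. Integrating twice gives $F'=q(F)$ there, where $q(\eta)=-\kappa\eta^2+k_1\eta+k_0$.

At a finite end $u_1$ of the component, we would have $q(F(u_1))=F'(u_1)=0$. Uniqueness for the equation $F'=q(F)$ would then make $F$ constant on the component, which is false. Hence the component is $\mathbb R$.

The limits $0$ and $1$ of $F$ must be zeros of $q$. Thus $F'=\kappa F(1-F)$, with $\kappa>0$. By symmetry, $G$ is logistic too, and (A.5) shows that the rates agree. ∎

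### Proof of Lemma 8

Write $j\sim k$ if $j=k$ or if II or III of Lemma 7 holds. In case II, $\partial_kg_j\equiv\pm1$. Evaluating on axis $k$ then gives $F_k(t)=F_j(t)$ or $F_k(t)=1-F_j(-t)$. Case II therefore preserves being logistic with a given rate, and $\sim$ is an equivalence relation. For time-steps in different classes, case I holds. Hence $V$ is a direct sum over the classes.

Consider a class $I$ whose functions $F_j$ are not logistic. Any two of its members satisfy II, so $K_I$ is a segment. In the original coordinates this segment contains $0$. The gradient of the block is then always a multiple of one vector $m$, and the block is scalar.

Now consider a class with rate $\kappa$. For each of its members, $\Phi_j(u)=\kappa^{-1}\log(C+C'e^{\kappa u})$ with $C,C'>0$. By (7), $e^{\kappa V_I}$ is affine in each $\zeta_j$ separately. It is therefore a multi-affine polynomial, and it is positive on the open positive orthant.

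Its irreducible real factors are multi-affine and involve disjoint sets of variables. They have no zeros on that orthant, so we may take them all positive there. They split the block into a direct sum.

It remains to show that such a factor has nonnegative coefficients. Given a set $J$ of variables, put $\zeta_j=t$ for $j\in J$ and $\zeta_j=1/t$ otherwise. Divide by $t^{|J|}$ and let $t\to\infty$. The limit is nonnegative and equals the coefficient of $\prod_{j\in J}\zeta_j$. ∎

### Proof of Lemma 9

Let $Z\subseteq\{0,1\}^I$ be the set of exponents occurring in $P$. The block is a logit block with options $Z$. Each coordinate takes both values on $Z$, since no $r_j$ is constant. We say that $j$ and $k$ *cross* if $(z_j,z_k)$ takes all four values on $Z$.

*Case 1: no two coordinates cross.* We use the usual tree representation of a cross-free family [20]. Replacing some $z_j$ by $1-z_j$ affects neither crossing nor the tree property, so we may assume $0\in Z$. Any two of the nonempty sets $Z_j=\{z\in Z:z_j=1\}$ are then nested or disjoint.

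Write $j\prec k$ if $Z_j\subsetneq Z_k$, or if $Z_j=Z_k$ and $j<k$. The elements above any $j$ form a chain. Join $j$ to the least of them, or to an extra node $0$ if there are none, and label this edge $j$. This gives a tree.

Let $z^0=0$, and let $z^j$ be the indicator vector of $\{k:k\succeq j\}$. The options at the ends of edge $j$ differ exactly in coordinate $j$. The support of any nonzero $z\in Z$ is a chain that is closed upward, so $z=z^j$ for its least element $j$. Giving weight zero to the options outside $Z$, we obtain a tree block.

*Case 2: some $j$ and $k$ cross.* Write $P=\sum_{\alpha,\beta}P_{\alpha\beta}\zeta_j^\alpha\zeta_k^\beta$, with four nonzero polynomials $P_{\alpha\beta}$ in the other variables. Lemma 5 applies on every plane parallel to $e_j$ and $e_k$. On such a plane, each $r_l$ with $l\ne j,k$ is therefore an affine function of $(r_j,r_k)$.

Send $x_j$ and $x_k$ to $\pm\infty$ so that $(r_j,r_k)\to(\alpha,\beta)$. Then $r_l\to\zeta_l\,\partial_{\zeta_l}\log P_{\alpha\beta}$. The alternating sum of an affine function over the corners of a square is zero. Hence

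$$\omega_{jk}=\frac{P_{00}P_{11}}{P_{10}P_{01}}$$

has zero derivative in every $\zeta_l$, and it is a positive constant $\omega$.

By unique factorization, there are polynomials $R_0,R_1,S_0,S_1$ with

$$P_{00}=R_0S_0,\quad P_{10}=R_1S_0,\quad P_{01}=R_0S_1,\quad P_{11}=\omega R_1S_1.$$

As in Lemma 8, they can be taken with nonnegative coefficients, and no variable occurs both in some $R_\alpha$ and in some $S_\beta$. Thus

$$P=S_0(R_0+R_1\zeta_j)+\zeta_kS_1(R_0+\omega R_1\zeta_j).\tag{A.6}$$

If $\omega=1$, then $P$ is reducible. We conclude that *every* crossing pair has a constant odds ratio different from $1$.

By (A.6), $Z$ is the product of the exponent sets of $R_0+R_1\zeta_j$ and $S_0+S_1\zeta_k$. Let $\zeta_l$ occur in $R_0$ or $R_1$. Then $l$ and $k$ cross. Writing $R_\alpha=R_{\alpha0}+R_{\alpha1}\zeta_l$, we obtain

$$\omega_{lk}=\frac{\chi_1}{\chi_0},\qquad \chi_\beta=\frac{R_{0\beta}+\omega R_{1\beta}\zeta_j}{R_{0\beta}+R_{1\beta}\zeta_j}.$$

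Since $\omega\ne1$, the function $\chi_\beta$ depends on $\zeta_j$ exactly when $R_{0\beta}$ and $R_{1\beta}$ are both nonzero. In that case $\chi_\beta\to1$ as $\zeta_j\to0$. If this happened for one $\beta$, it would happen for both, because $\omega_{lk}$ is constant. We would then have $\omega_{lk}=1$, which is impossible.

So for each $\beta$, only one of $R_{0\beta}$ and $R_{1\beta}$ is nonzero. This means that $z_l$ determines $z_j$ on $Z$, so either $z_l=z_j$ throughout $Z$ or $z_l=1-z_j$ throughout $Z$. By symmetry, each variable of $S_0$ or $S_1$ is tied to $z_k$ in the same way. Therefore $Z$ consists of four points $z+\alpha m+\beta m'$, where $m$ and $m'$ have disjoint supports, and the block is a pair block. ∎
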